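# Exact minimax power for testing independence in proportional dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider testing mutual independence of $m$ continuous variables from $n$ observations when $m\to\infty$ and $m/n\to\gamma\in[0,\infty)$. The signal is the sum of squared pairwise Kendall correlations, multiplied by $9n/(4m)$. We find the limit of the minimax type II error over all distributions whose signal remains at least $b$ after any part of the population of mass at most $k_n/n$ is trimmed, where $k_n\to\infty$ and $k_n\le n^{1/3}$. At level $\alpha$ the limit is
$$\max_{0\le t\le b}\ \Phi(z_{1-\alpha}-b+t)\,e^{-t/\gamma},$$
and one rank test attains it for every $b$. It equals the Gaussian value $\Phi(z_{1-\alpha}-b)$ up to an explicit critical $\gamma$ and is strictly larger beyond it. Without trimming, the Gaussian value is asymptotically minimax over all continuous distributions if $\gamma$ is small enough in terms of $\alpha$ and $b$, and for every finite $\gamma$ over copula densities of subexponential $L^2$ norm. We also prove the conjecture of Leung and Drton that, for $0<\gamma<\infty$, their unbiased Kendall statistic is rate-optimal under elliptical alternatives.

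## 1. Introduction

Let $X_1,\dots,X_n$ be independent draws from a law $P$ in $\mathcal D_m$, the set of all laws on $\mathbb R^m$ with continuous margins. We study tests of
$$H_0:\ \text{the } m \text{ coordinates are independent}$$
in the regime
$$m,n\to\infty,\qquad m/n\to\gamma\in[0,\infty).\tag{1.1}$$
Let $\theta^{(pq)}$ be the population Kendall's tau of coordinates $p$ and $q$. Leung and Drton (2018) introduced an unbiased estimator $T_\tau$ of $\sum_{p<q}(\theta^{(pq)})^2$ and showed that $9nT_\tau/(4m)$ is asymptotically standard normal under $H_0$. The signal on this scale is
$$\Delta(P)=\frac{9n}{4m}\sum_{p<q}\big(\theta^{(pq)}\big)^2 .$$
They proved that $T_\tau$ is rate-optimal under Gaussian equicorrelation, conjectured the same for elliptical laws, and asked about more general alternatives. A rank test needs no model under $H_0$, so it is natural to ask how much power can be guaranteed at a given signal when there is no model under the alternative either.

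The optimality results we know of for this problem concern Gaussian or Gaussian copula alternatives. Rates for dense alternatives were obtained by Cai and Ma (2013) for a covariance statistic, by Leung and Shao (2019) for Schott's statistic, and by Yao, Zhang and Shao (2018) for distance covariance under equicorrelation. Chakraborty and Das (2026) obtained the rate for a bootstrap Kendall test over dense Gaussian correlation alternatives. Han, Chen and Liu (2017) and Drton, Han and Shi (2020) treat sparse alternatives. For Gaussian covariance testing, Butucea and Zgheib (2016) found the exact minimax error over ellipsoids, and Hansen, Ploberger and Tong (2026) study local optimality of Frobenius norm tests. This literature suggests that the smallest attainable type II error at signal $b$ is $\Phi(z-b)$, where $z=z_{1-\alpha}$.

We show that in the nonparametric problem this holds only up to a critical aspect ratio. Our main result, Theorem 5.1, concerns all laws in $\mathcal D_m$ whose signal remains at least $b$ when any set of probability at most $k_n/n$ is discarded. Here $k_n\le n^{1/3}$ may tend to infinity arbitrarily slowly. The minimax type II error over this class converges to
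$$\Psi_\gamma(b)=\max_{0\le t\le b}\Phi(z-b+t)\,e^{-t/\gamma},\qquad \Psi_0(b)=\Phi(z-b).\tag{1.2}$$
The ratio $M=\Phi/\Phi'$ is increasing. With $x_\gamma=M^{-1}(\gamma)$, log-concavity of $\Phi$ gives three phases:
$$\Psi_\gamma(b)=\begin{cases}\Phi(z-b),&\gamma\le M(z-b),\\ \Phi(x_\gamma)\,e^{-(b-z+x_\gamma)/\gamma},&M(z-b)\le\gamma\le M(z),\\ (1-\alpha)\,e^{-b/\gamma},&\gamma\ge M(z).\end{cases}$$
For $\alpha=0.05$ and $\Phi(z-b)=0.2$, the transitions occur at $\gamma\approx0.71$ and $\gamma\approx9.2$.

The two factors in (1.2) correspond to two ways of hiding dependence. Weak correlations between many variables shift the normal limit of $9nT_\tau/(4m)$. Alternatively, a population may consist of order $n^2$ small clusters. This creates Kendall correlation that stays invisible until some cluster is sampled twice. The least favourable laws combine the two mechanisms, and our main task is to prove that no other mechanism does better.

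We also give results for the untrimmed signal under (1.1). The limit is still $\Psi_\gamma(b)$ under a suitably vanishing bound on the operator norm of the Kendall matrix (Corollary 5.3). It is $\Phi(z-b)$ over all of $\mathcal D_m$ if $\gamma$ is small enough given $\alpha$ and $b$ (Theorem 5.4). It is $\Phi(z-b)$ for every $\gamma$ over copula densities of subexponential $L^2$ norm (Theorem 5.5). Theorem 5.6 proves the conjecture of Leung and Drton for all elliptical copulas, with no condition on the radial law.

The closest model-free work is in distribution testing on the discrete cube. Canonne et al. (2021) bound the sample size for testing a mean against arbitrary alternatives, and O'Donnell and Zhao (2018) test $k$-wise uniformity after screening the sample for unusually close pairs. These results concern orders of magnitude. Our first check in Section 3 is analogous to that screening step. Adding checks of vanishing size to a test is the power enhancement idea of Fan, Liao and Yao (2015). Huang et al. (2023) give Gaussian approximations for high-dimensional U-statistics under moment-ratio conditions, which arbitrary alternatives need not satisfy. Our proofs instead adapt the inequality of Janson (1990) and the central limit theorem of Hall (1984).

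Section 2 describes the signal and Section 3 the test. Section 4 analyses the test under arbitrary alternatives, Section 5 derives the minimax results, and Section 6 lists what remains open. Supporting proofs are in the appendices.

### 1.1. Notation

All limits refer to (1.1). Constants $C$ may depend on $\sup m/n$ but not on the law of the data. For matrices, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$ are the Frobenius inner product and norm, and $\|\cdot\|$ is the operator norm. We write $U_n(u)$ for the average of a kernel $u$ over tuples of distinct observations. For a symmetric kernel of degree four, put
$$u_1(x)=\mathbb E\,u(x,X_2,X_3,X_4),\qquad u_2(x,y)=\mathbb E\,u(x,y,X_3,X_4).$$
A superscript shows the underlying law when needed, and $\|\cdot\|_\infty$ is the essential supremum under that law. Fix $\alpha\in(0,1)$. For $\mathcal A\subset\mathcal D_m$, let
$$\beta_n(\mathcal A)=\inf_\phi\ \sup_{P\in\mathcal A}\mathbb E_P[1-\phi],$$
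where the infimum is over all level-$\alpha$ tests of $H_0$, rank-based or not.

## 2. Kendall's tau and the dependency signal

Let $s(x,y)$ be the vector of signs of the coordinates of $x-y$, and put
$$\Theta=\Theta(P)=\mathbb E\big[s(X_1,X_2)s(X_1,X_2)^T\big]-I_m .$$
This matrix has zero diagonal and off-diagonal entries $\theta^{(pq)}$, so $\Delta(P)=9n\|\Theta\|_F^2/(8m)$.

Given four points, let $\Omega_1=\langle s(x_1,x_2),s(x_3,x_4)\rangle$, and define $\Omega_2,\Omega_3$ from the other two pairings. The symmetric kernel
$$g=\frac{3}{8m}\sum_{j=1}^3(\Omega_j^2-m)$$
satisfies
$$nU_n(g)=\frac{9n}{4m}T_\tau,\qquad n\,\mathbb E g=\Delta(P),\qquad -\frac98\le g\le\frac{9m}8 .$$
Define
$$H(x)=\mathbb E\big[s(x,X_1)s(x,X_1)^T\big],\qquad \nu(x)=\frac{9\|H(x)\|_F^2}{mn}.$$
The matrix $H(x)$ is positive semidefinite with trace $m$. For $x,y$ without tied coordinates,
$$g_1(x)=\frac9{8m}\langle H(x),\Theta\rangle,\qquad g_2(x,y)=\frac3{8m}\Big\{s(x,y)^T\Theta s(x,y)+2\langle H(x),H(y)\rangle-2m\Big\}.\tag{2.1}$$

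**Example 2.1.** Give weight $1-\lambda/n$ to the uniform law on $[0,1]^m$ and weight $\lambda/n$ to the uniform law on $[2,3]^m$. Then $\Delta\to9\gamma\lambda^2/2$. With probability tending to $e^{-\lambda}$ the second component is not sampled, and the data are then exactly a null sample.

Here the whole signal is carried by a bounded expected number of outliers. To discount such signal, define for $0\le k<n$ the *trimmed signal*
$$\Delta_k(P)=\inf\big\{\Delta(P(\cdot\mid E)):\ P(E)\ge1-k/n\big\}.$$
The next lemma bounds the effect of trimming.

**Lemma 2.1.** *Let $Q=P(\cdot\mid E)$ with $P(E)=1-\lambda/n>0$. Then*

1. $\sqrt{\Delta(Q)}\ge\sqrt{\Delta(P)}-\lambda\sqrt{9m/(2n)}$;
2. $\Delta(Q)\ge\Delta(P)-\frac92\lambda\|\Theta(P)\|$;
3. $\|\Theta(Q)\|_F\ge\|\Theta(P)\|_F-2\lambda\eta m/n-m\,\mathbb P_P(|\Omega_1|>\eta m)^{1/2}$ *for every $\eta>0$.*

## 3. Test statistics

### 3.1. Three checks

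Put $\ell=(\log n)^2$, and call a quadruple of points *large* if $g>\ell$ on it. Split the kernel as $g=f+r$, where
$$f=g\,1\{g\le\ell\},\qquad r=g\,1\{g>\ell\}.$$
For large $n$ we have $|f|\le\ell$ and $0\le r\le g+9/8$.

Let $\hat f_i$ be the average of $f(X_i,\cdot,\cdot,\cdot)$ over triples of other observations. Let $\hat\nu_i$ be the average of $9\langle s(X_i,X_j),s(X_i,X_l)\rangle^2/(mn)$ over pairs of other observations. Given $X_i$, these are unbiased for $f_1(X_i)$ and $\nu(X_i)$.

Write $f_{1234}=f(X_1,X_2,X_3,X_4)$, and similarly for other indices. Let $V_1,V_2,V_3$ be the U-statistics with kernels
$$f_{1234}f_{1567},\qquad f_{1234}f_{1256},\qquad f_{1,2,5,6}\,f_{2,3,7,8}\,f_{3,4,9,10}\,f_{4,1,11,12}.$$
If $K$ is the integral operator with kernel $f_2$ on $L^2(P)$, their means are
$$v_1=\mathbb Ef_1(X_1)^2,\qquad v_2=\operatorname{tr}K^2,\qquad v_3=\operatorname{tr}K^4 .$$
The checks are:

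* **(C1)** The sample contains no large quadruple.
* **(C2)** For all $i$, $|\hat f_i|\le n^{-1/3}$ and $\hat\nu_i\le m/n+n^{-1/3}$.
* **(C3)** Each of $|nV_1|$, $|72V_2-1|$ and $|V_3|$ is at most $m^{-1/10}$.

Let $\mathcal N$ be the event (C1), and let $\mathcal C$ be the event that all three checks hold.

### 3.2. The test

For an interval $I$, the test $\phi_I$ accepts $H_0$ if and only if $\mathcal C$ occurs and $9nT_\tau/(4m)\in I$. It depends on the data only through ranks. Put $p_I(\mu)=\mathbb P(N(\mu,1)\in I)$.

**Lemma 3.1.** *Under $H_0$, $\mathbb P(\mathcal C)\to1$, and the size of $\phi_I$ tends to $1-p_I(0)$.*

If $p_I(0)=1-\alpha$, multiplying $\phi_I$ by a deterministic factor $1-o(1)$ gives a test of level $\alpha$ with the same limiting power. We do not distinguish between the two.

For $\gamma\le M(z)$, let $I_\gamma=(-\infty,z]$. For $\gamma>M(z)$, let $I_\gamma=[a_1,a_2]$, where
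$$\Phi(a_2)-\Phi(a_1)=1-\alpha,\qquad \Phi'(a_2)-\Phi'(a_1)=(1-\alpha)/\gamma .\tag{3.1}$$
Such an interval exists by continuity. Indeed, as an interval of normal probability $1-\alpha$ moves from $(-\infty,z]$ to the symmetric one, the second difference in (3.1) moves from $(1-\alpha)/M(z)$ to $0$.

## 4. Asymptotics under arbitrary alternatives

Call a sequence of laws $Q=Q_n\in\mathcal D_m$ *regular* if, under $Q$,
$$\|f_1\|_\infty\le3n^{-1/3},\quad \|\nu\|_\infty\le\gamma+o(1),\quad nv_1\to0,\quad 72v_2\to1,\quad v_3\to0 .$$
Every sequence that is not detected by the checks is nearly regular.

**Lemma 4.1.** *Let $P=P_n\in\mathcal D_m$ satisfy $\liminf\mathbb P_P(\mathcal C)>0$. Along a subsequence there are sets $E=E_n$ such that $nP(E^c)\to\lambda<\infty$, the laws $Q=P(\cdot\mid E)$ are regular, and $\mathbb P_P(B)=e^{-\lambda}\mathbb P_Q(B)+o(1)$ uniformly over events $B\subset\mathcal C$.*

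The part $f$ of the kernel behaves like a Gaussian shift, even given that no large quadruple occurs.

**Lemma 4.2.** *If $Q$ is regular and $\liminf\mathbb P_Q(\mathcal N)>0$, then the conditional law of $nU_n(f)-n\mathbb E_Qf$ given $\mathcal N$ converges to $N(0,1)$.*

The part $r$ can carry signal only if large quadruples are likely.

**Lemma 4.3.** *Let $Q=Q_n\in\mathcal D_m$. Suppose that $\lceil n-\sqrt n\,\rceil$ draws from $Q$ contain no large quadruple with probability at least $e^{-\omega}-o(1)$, where $0\le\omega<\infty$. Then every symmetric kernel $u$ with $0\le u\le r$ satisfies*
$$n\mathbb E_Qu\le(\omega+o(1))\Big(\frac{12}{n}\|u_2\|_\infty+16\|u_1\|_\infty+o(1)\Big).$$

These lemmas are proved in Appendix C. Together they give the following result.

**Proposition 4.4.** *Let $I$ be an interval bounded above. Let $P=P_n\in\mathcal D_m$ be any sequence with $\mathbb E_P[1-\phi_I]\to\beta>0$. Along a subsequence there are finite numbers $\lambda,\omega,t\ge0$ and $\mu$ such that*
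$$\beta\le e^{-\lambda-\omega}\,p_I(\mu)\tag{4.1}$$
*and the following hold.*

1. *There are sets $E$ with $nP(E^c)\to\lambda$ and $\Delta(P(\cdot\mid E))\to\mu+t$. Moreover, $t\le\omega\{\gamma+\sqrt{32\gamma(\mu+t)}\}$.*
2. *For each $\eta>0$ there are sets $E'$ with $P(E')=1-O(1/n)$ such that, under $Q'=P(\cdot\mid E')$, we have $n\mathbb Ef\to\mu$ and $12\|r_2\|_\infty/n\le\gamma+o(1)$, and every symmetric $u$ with $0\le u\le r$ satisfies*
$$n\mathbb Eu\le\omega\big(12\|u_2\|_\infty/n+16\eta\big)+o(1).$$

*Proof.* Take $E,Q,\lambda$ from Lemma 4.1, and pass to a subsequence on which $\mathbb P_Q(\mathcal N)\to e^{-\omega}>0$. Put $\mu_n=n\mathbb E_Qf$ and $t_n=n\mathbb E_Qr$, so that $\Delta(Q)=\mu_n+t_n$. On $\mathcal N$ we have $U_n(g)=U_n(f)$. Lemma 4.2 therefore gives
$$\beta\le e^{-\lambda-\omega}p_I(\mu_n)+o(1).$$
In particular, $\mu_n$ is bounded above.

By (2.1), the Cauchy–Schwarz inequality and $r\le g+9/8$, any law with $\|\nu\|_\infty\le\gamma+o(1)$ satisfies
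$$\frac{12}n\|r_2\|_\infty\le\|\nu\|_\infty+\frac{C(1+\|\Theta\|)}n\le\gamma+o(1)(1+\sqrt\Delta).\tag{4.2}$$
Also $16g_1\le\sqrt{32\nu\Delta}$ by (2.1). Since $r_1=g_1-f_1$, under $Q$ we have
$$16\|r_1\|_\infty\le\sqrt{32\gamma\Delta}+o(1)(1+\sqrt\Delta).$$
Lemma 4.3 with $u=r$ now gives $t_n\le C'(1+\sqrt{\mu_n+t_n})$ for a constant $C'$. Thus $t_n$ is bounded, and so is $\mu_n\ge-t_n$. Passing to limits $\mu,t$ along a further subsequence proves (4.1) and part 1.

For part 2, let $E'=E\cap\{r_1^Q\le\eta\}$. Markov's inequality gives $Q(E')\ge1-t_n/(\eta n)$, so $Q'\le(1+o(1))Q$. Hence $\|r_1^{Q'}\|_\infty\le\eta+o(1)$ and $n\mathbb E_{Q'}r\le t+o(1)$. By Lemma A.2, $n\mathbb E_{Q'}f\to\mu$ and $\|\nu^{Q'}\|_\infty\le\gamma+o(1)$. Thus $\Delta(Q')$ is bounded, and (4.2) gives the bound on $r_2$.

With probability tending to one, at least $n-\sqrt n$ of $n$ draws from $Q$ fall in $E'$, and these are independent draws from $Q'$. So Lemma 4.3 applies to $Q'$ with the same $\omega$. ∎

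## 5. Minimax power

**Theorem 5.1.** *Assume (1.1). Let $b>0$, and let $k_n\to\infty$ with $k_n\le n^{1/3}$. Then*
$$\beta_n\big(\{P\in\mathcal D_m:\Delta_{k_n}(P)\ge b\}\big)\longrightarrow\Psi_\gamma(b).$$
*The limit is attained by the rank test $\phi_{I_\gamma}$, which depends on neither $b$ nor $k_n$.*

The lower bound comes from the following construction, given in Appendix D. We read $e^{-t/\gamma}$ as $1$ when $t=\gamma=0$.

**Lemma 5.2.** *Let $b_0>0$ and $t\ge0$, with $t=0$ if $\gamma=0$. There are priors on $\mathcal D_m$ under which $\Delta\to b_0+t$ in probability, $\|\Theta\|\le2n^{-2/5}$ with probability tending to one, and every level-$\alpha$ test has average type II error at least $\Phi(z-b_0)e^{-t/\gamma}-o(1)$. If $t=0$ and $\kappa_n\to\infty$, the priors can be supported on laws with a copula density $c$ such that $\int c^2\le e^{\kappa_n}$.*

*Proof of Theorem 5.1.* Take $t\in[0,b]$, with $t=0$ if $\gamma=0$, and take $b_0>b-t$. By Lemma 2.1(2), the prior of Lemma 5.2 satisfies $\Delta_{k_n}\ge b$ with probability tending to one. Letting $b_0\downarrow b-t$ and maximizing over $t$ gives $\liminf\beta_n\ge\Psi_\gamma(b)$.

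For the upper bound, consider laws with $\Delta_{k_n}(P)\ge b$ along which the type II error of $\phi_{I_\gamma}$ tends to some $\beta>0$. Apply Proposition 4.4(2) with $u=r$. Since $k_n\to\infty$, the set $E'$ is eventually admissible in the definition of $\Delta_{k_n}$. Therefore
$$b\le\Delta(Q')\le\mu+\omega(\gamma+16\eta)+o(1).$$
As $\eta$ is arbitrary, $b\le\mu+\gamma\omega$.

Write $p=p_{I_\gamma}$. This function is log-concave with $p'(0)<0$, so it decreases on $[0,\infty)$. If $\gamma=0$, then $\mu\ge b$, and (4.1) gives $\beta\le\Phi(z-b)$. If $\gamma>0$, then (4.1) gives
$$\beta\le p(\mu)e^{-(b-\mu)_+/\gamma}\le\sup_{x\le b}\ p(x)\,e^{-(b-x)/\gamma}.$$
The function $\log p(x)+x/\gamma$ is concave. For $\gamma\le M(z)$, its derivative at $0$ is $1/\gamma-1/M(z)\ge0$. The supremum is then attained in $[0,b]$ and equals $\Psi_\gamma(b)$. For $\gamma>M(z)$, its derivative at $0$ vanishes by (3.1). The supremum is then $(1-\alpha)e^{-b/\gamma}=\Psi_\gamma(b)$. ∎

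### 5.1. The untrimmed signal

Trimming is unnecessary when no single factor carries a fixed amount of correlation.

**Corollary 5.3.** *Assume (1.1). If $b>0$ and $2n^{-2/5}\le\epsilon_n\to0$, then*
$$\beta_n\big(\{P\in\mathcal D_m:\Delta(P)\ge b,\ \|\Theta(P)\|\le\epsilon_n\}\big)\to\Psi_\gamma(b).$$

*Proof.* Lemma 5.2 gives the lower bound. With $k_n=\min(\epsilon_n^{-1/2},n^{1/3})$, Lemma 2.1(2) gives $\Delta_{k_n}\ge b-o(1)$ on this class. Now use Theorem 5.1 and the continuity of $\Psi_\gamma$. ∎

The next theorem puts no restriction at all on the alternative beyond its signal.

**Theorem 5.4.** *Assume (1.1). Let $b>0$ and $\mathcal A_n=\{P\in\mathcal D_m:\Delta(P)\ge b\}$. If*
$$\gamma+\sqrt{32\gamma b}\ \le\ \min\Big\{M(z-b),\ \frac{b}{|\log\Phi(z-b)|}\Big\},\tag{5.1}$$
*then $\beta_n(\mathcal A_n)\to\Phi(z-b)$, and $\phi_{(-\infty,z]}$ attains the limit. If $\gamma>M(z-b)$, then $\liminf\beta_n(\mathcal A_n)\ge\Psi_\gamma(b)>\Phi(z-b)$.*

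Condition (5.1) holds for every $b$ when $m=o(n)$. For each $b$, it also holds on an interval of positive $\gamma$. A weak bound on the copula density removes the phase transition altogether.

**Theorem 5.5.** *Assume (1.1). Let $b>0$, and let $\kappa_n\to\infty$ with $\kappa_n=o(m)$. Let $\mathcal A_n$ consist of the laws with $\Delta(P)\ge b$ that have a copula density $c$ with $\int c^2\le e^{\kappa_n}$. Then $\beta_n(\mathcal A_n)\to\Phi(z-b)$, and $\phi_{(-\infty,z]}$ attains the limit.*

### 5.2. Rate-optimality under elliptical alternatives

Let $\mathcal E_m\subset\mathcal D_m$ be the set of laws whose copula is that of an elliptical vector with continuous margins. On this class, $T_\tau$ attains the optimal rate without any checks.

**Theorem 5.6.** *Under (1.1) there is a constant $C$ such that, for all $b\ge\max(1,2z)$ and $n\ge4$,*
$$\sup_{P\in\mathcal E_m:\ \Delta(P)\ge b}\ \mathbb P_P\Big(\frac{9n}{4m}T_\tau\le z\Big)\le\frac{C}{\sqrt b}.$$

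For $\gamma>0$, any prescribed power below one is thus attained once $\sum_{p<q}(\theta^{(pq)})^2$ exceeds a constant. This is the conjecture in Section 5.1 of Leung and Drton (2018). Theorems 5.4–5.6 are proved in Appendix D.

## 6. Discussion

Theorem 5.1 determines the minimax power for the trimmed Kendall signal at every level, signal size and finite aspect ratio. For the untrimmed signal over all of $\mathcal D_m$, we have determined it only under (5.1). That condition is restrictive: for $\alpha=0.05$ and power $0.8$, it requires $\gamma$ below about $0.006$.

The answer in general must differ from $\Psi_\gamma(b)$. For $\gamma>0$, Example 2.1 gives the lower bound $(1-\alpha)\exp\{-\sqrt{2b/(9\gamma)}\}$, which exceeds $\Psi_\gamma(b)$ for large $b$. We leave this limit open, along with the analogues for Hoeffding's $D$ and the Bergsma–Dassios sign covariance.

Our test is computable in polynomial time. However, its checks involve U-statistics of high degree, and their thresholds were chosen for the proofs. We make no claim about its performance in small samples.

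## Appendix A. Technical lemmas

For a kernel $u$ of fixed degree, symmetric or not, the Hoeffding decomposition gives
$$\operatorname{Var}U_n(u)\le C\sum_{S\ne\emptyset}n^{-|S|}\,\mathbb E\big(\mathbb E[u\mid X_i,\,i\in S]\big)^2,\tag{A.1}$$
where $S$ ranges over sets of arguments of $u$.

**Lemma A.1.** *The following hold uniformly over $\mathcal D_m$.*

1. *With probability tending to one, $|\hat f_i-f_1(X_i)|\le n^{-2/5}$ and $|\hat\nu_i-\nu(X_i)|\le n^{-2/5}$ for all $i$.*
2. $\operatorname{Var}V_2+\operatorname{Var}V_3\le C\ell^8/n$.
3. *If $\|f_1\|_\infty\le3n^{-1/3}$, then*
$$\operatorname{Var}(nV_1)\le C\big\{nv_1(n^{-2/3}+\sqrt{v_3})+v_3+\ell^2n^{-2/3}\big\}.$$

*Proof.* Given $X_i$, both $\hat f_i$ and $\hat\nu_i$ are U-statistics with kernels bounded by $C\ell$. By the inequality of Hoeffding (1963) for U-statistics, each deviation in part 1 has probability at most $2\exp\{-n^{1/5}/(C\ell^2)\}$. A union bound proves part 1. Part 2 follows from (A.1).

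For part 3, apply (A.1) to $f_{1234}f_{1567}$. Up to symmetry, the conditional expectations are as follows.

* For $S=\{1\}$ we get $f_1^2$, with second moment at most $Cn^{-2/3}v_1$.
* For $S=\{2\}$ we get $Kf_1$, with second moment at most $\|K\|^2v_1\le\sqrt{v_3}\,v_1$.
* For $S=\{1,2\}$ and $S=\{2,3\}$ we get functions bounded by $C\ell n^{-1/3}$.
* For $S=\{2,5\}$ we get the kernel of $K^2$, with second moment $v_3$.

Larger sets contribute at most $C\ell^4/n$ to $\operatorname{Var}(nV_1)$. ∎

**Lemma A.2.** *If $Q=P(\cdot\mid E)$ with $P(E)=1-O(1/n)$, then*
$$\sup|f_1^Q-f_1^P|=O(\ell/n),\qquad \sup|\nu^Q-\nu^P|=O(1/n),\qquad n|\mathbb E_Qf-\mathbb E_Pf|=O(\|f_1^P\|_\infty+\ell/n).$$

*Proof.* The signed measure $Q-P$ has total variation $O(1/n)$, which gives the first two bounds. For the third, expand $(P+(Q-P))^{\otimes4}$. The linear term is $4\int f_1^P\,d(Q-P)$, and the higher terms are $O(\ell/n^2)$. ∎

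## Appendix B. Proofs for Sections 2 and 3

*Proof of Lemma 2.1.* Let $B$ be the event that $X_1\notin E$ or $X_2\notin E$, so $\mathbb P(B)\le2\lambda/n$. With $s=s(X_1,X_2)$ and $\Theta^*=\mathbb E[(ss^T-I_m)1_B]$, we have $P(E)^2\Theta(Q)=\Theta(P)-\Theta^*$. Hence
$$\|\Theta(Q)\|_F\ge\|\Theta(P)-\Theta^*\|_F .$$
Part 2 follows on expanding the square, since $\langle\Theta(P),\Theta^*\rangle\le(2\lambda/n)\,m\|\Theta(P)\|$. If $B'$ is the analogue of $B$ for $X_3,X_4$, then
$$\|\Theta^*\|_F^2\le\mathbb E[\Omega_1^21_B1_{B'}]\le(2\lambda\eta m/n)^2+m^2\,\mathbb P(|\Omega_1|>\eta m).$$
This proves part 3. Part 1 is the case $\eta=1$. ∎

*Proof of Lemma 3.1.* We may take the margins to be uniform on $[-1,1]$. Given $X_1$, each $\Omega_j$ is a sum of $m$ independent fair signs. Hence $\mathbb P(g>\ell\mid X_1)\le6e^{-4\ell/9}$. Since $g_1=0$, both $\|f_1\|_\infty$ and the $L^2$ norm of $f_2-g_2$ decay faster than every power of $n$.

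The off-diagonal entries of $H(x)$ are $x^{(p)}x^{(q)}$. By (2.1),
$$g_2(x,y)=\frac{3}{2m}\sum_{p<q}x^{(p)}x^{(q)}y^{(p)}y^{(q)}.$$
The only nonzero eigenvalue of this kernel is $1/(6m)$, with multiplicity $\binom m2$. Thus $72v_2=1+O(1/m)$ and $v_3=O(m^{-2})$.

With probability tending to one, $\|X_i\|_2^2/m\le1/3+\sqrt{\ell/m}$ for all $i$. Since also $\|X_i\|_2^2\le m$, this gives $\nu(X_i)\le m/n+C\sqrt{m\ell}/n$. A union bound for (C1), and Lemma A.1 for (C2) and (C3), now show that $\mathbb P(\mathcal C)\to1$. The size follows from the null limit $9nT_\tau/(4m)\Rightarrow N(0,1)$ of Leung and Drton (2018, Theorem 4.1). ∎

## Appendix C. Proofs for Section 4

*Proof of Lemma 4.1.* Let
$$E=\{x:\ |f_1^P(x)|\le2n^{-1/3},\ \nu^P(x)\le m/n+2n^{-1/3}\}.$$
By Lemma A.1(1), outside an event of vanishing probability, (C2) forces every observation into $E$. Thus $\mathbb P_P(B)=P(E)^n\,\mathbb P_Q(B)+o(1)$ for $B\subset\mathcal C$. Taking $B=\mathcal C$ shows that $nP(E^c)$ is bounded and that $\liminf\mathbb P_Q(\mathcal C)>0$. Pass to a subsequence on which $nP(E^c)$ converges.

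Lemma A.2 gives the first two regularity conditions. Under $Q$, (C3) holds with probability bounded away from zero. Lemma A.1(2) therefore forces $72v_2\to1$ and $v_3\to0$. Then Lemma A.1(3) gives $\operatorname{Var}(nV_1)=o(1+nv_1)$. By Chebyshev's inequality, (C3) also forces $nv_1\to0$. ∎

*Proof of Lemma 4.2.* We use the Stein–Tikhomirov characteristic function method. Put
$$\tilde f_{jl}=f_2(X_j,X_l)-f_1(X_j)-f_1(X_l)+\mathbb Ef,\qquad D_j=\frac{12}{n-1}\sum_{l\ne j}\tilde f_{jl},\qquad W=\frac12\sum_jD_j .$$
Then $W$ is the second-order Hoeffding term of $nU_n(f)$. The first-order term has variance at most $16nv_1\to0$, and the higher terms have variance $O(\ell^2/n)$. It therefore suffices to treat $W$.

Given $X_j$, the variable $D_j$ is a sum of independent centred terms of size $O(\ell/n)$. Hence
$$\mathbb E\max_j|D_j|\to0,\qquad\sum_j\mathbb E|D_j|^3\to0 .\tag{C.1}$$
Next,
$$\frac12\sum_jD_j^2=\frac{72}{(n-1)^2}\sum_{j\ne l}\tilde f_{jl}^2+\frac{72}{(n-1)^2}\sum_{j,l,l'\text{ distinct}}\tilde f_{jl}\tilde f_{jl'} .$$
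The first term has mean $72v_2+o(1)$ and variance $O(\ell^4/n)$. The second is $O(n)$ times a centred U-statistic of degree three. Among the conditional expectations of its kernel given one or two points, only the one given $(X_l,X_{l'})$ can be nonzero. Its second moment is at most $v_3$, because $\tilde f$ is the kernel of the compression of $K$ to centred functions. By (A.1), the second term has variance $O(v_3+\ell^4/n)$. Therefore
$$\tfrac12\textstyle\sum_jD_j^2\to1\quad\text{in }L^2.\tag{C.2}$$

Let $J=1_{\mathcal N}$, and let $J_j$ indicate that no large quadruple remains after $X_j$ is deleted. If $J_j\ne J$, then a large quadruple exists and every large quadruple contains $X_j$. Consequently $\sum_j|J_j-J|\le4$. Neither $W-D_j$ nor $J_j$ depends on $X_j$, and $D_j$ has mean zero given the other observations. So, for real $y$,
$$\Big|\sum_j\mathbb E\big[D_je^{iy(W-D_j)}J\big]\Big|=\Big|\sum_j\mathbb E\big[D_je^{iy(W-D_j)}(J-J_j)\big]\Big|\le4\,\mathbb E\max_j|D_j|\to0 .$$
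Let $\psi(y)=\mathbb E[e^{iyW}J]$. Insert
$$e^{iyW}=e^{iy(W-D_j)}+iyD_je^{iyW}+O(y^2D_j^2)$$
into $\psi'(y)=\frac i2\sum_j\mathbb E[D_je^{iyW}J]$. With (C.1) and (C.2), this yields $\psi'(y)=-y\psi(y)+o(1)$, locally uniformly in $y$. Hence $\psi(y)=e^{-y^2/2}\,\mathbb P(\mathcal N)+o(1)$, as required. ∎

*Proof of Lemma 4.3.* Call a pair $\{x,y\}$ *heavy* if $\mathbb P(g(x,y,X_3,X_4)>\ell)\ge n^{-1/2}$. Let $h(S)$ be the number of heavy pairs in a quadruple $S$. We transfer the weight of each quadruple to its heavy pairs, if it has any. With $n'=n-2n^{2/3}$, define
$$w(\{x,y\})=\frac{12n}{n'^2}\,\mathbb E\Big[\frac uh(x,y,X_3,X_4)\Big]\ \text{ for heavy pairs},\qquad w(S)=\frac{24n}{n'^4}\,u(S)\ \text{ if }h(S)=0 .$$
All other pairs and quadruples have weight zero.

Let $\Pi$ be a Poisson process with intensity $n'Q$, and let $Y(\Pi)$ be the total weight of its pairs and quadruples. By symmetry,
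$$\mathbb EY=n\mathbb E[u1\{h>0\}]+n\mathbb E[u1\{h=0\}]=n\mathbb Eu .$$

Realize $\Pi$ as an initial segment, of Poisson length, of an i.i.d. sequence. With probability tending to one, at least $n^{2/3}$ of the first $\lceil n-\sqrt n\,\rceil$ draws come after this segment. If $Y>0$, then $\Pi$ contains a large quadruple or a heavy pair. The later draws fail to complete a given heavy pair to a large quadruple with probability at most $(1-n^{-1/2})^{\lfloor n^{2/3}/2\rfloor}\to0$. Hence
$$\mathbb P(Y=0)\ge e^{-\omega}-o(1).\tag{C.3}$$

Fix a pair or quadruple $S$ with $w(S)>0$, and put $Y_S=Y(\Pi\cup S)-Y(\Pi)$. Split $\mathbb EY_S$ according to the nonempty set $B$ in which a new pair or quadruple meets $S$. For almost every $S$, the contributions are as follows.

* If $B=\{x\}$, the contribution is
$$\frac n{n'}\Big(12\,\mathbb E\big[\tfrac uh\,1\{\{x,X_2\}\text{ heavy}\}\big]+4\,\mathbb E[u1\{h=0\}]\Big)\le\frac{4n}{n'}\,u_1(x).$$
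Here $u$ and $h$ are evaluated at $(x,X_2,X_3,X_4)$. The inequality uses the symmetry of the three pairs containing $x$, at most $h$ of which are heavy.
* If $B$ is a heavy pair, then $S=B$, and the contribution is $w(B)\le12n\|u_2\|_\infty/n'^2$.
* If $B$ is a pair that is not heavy, then $u_2\le9mn^{-1/2}/8$ on it, and the contribution is $O(n^{-1/2})$.
* If $|B|\ge3$, the contribution is $O(1/n)$.

Thus $\mathbb EY_S\le c_n$, where $c_n>0$ and
$$c_n=(1+o(1))\big(12\|u_2\|_\infty/n+16\|u_1\|_\infty\big)+o(1).$$

We finish with the argument of Janson (1990). Let $\Lambda$ equal $(n'Q)^{\otimes j}/j!$ on $j$-tuples, for $j=2,4$, and let $\chi(y)=\mathbb Ee^{-yY}$. The Mecke formula (Last and Penrose, 2018, Theorem 4.4) gives
$$-\chi'(y)=\int w(S)\,\mathbb E\big[e^{-yY}e^{-yY_S}\big]\,\Lambda(dS).$$
Both $Y$ and $Y_S$ increase when points are added to $\Pi$. Bounded decreasing functions of a Poisson process are nonnegatively correlated (ibid., Theorem 20.4). Together with Jensen's inequality, this gives $-\chi'(y)\ge\chi(y)\,e^{-yc_n}\,\mathbb EY$. Integrating over $y\ge0$ yields $\mathbb P(Y=0)\le\exp(-\mathbb EY/c_n)$. Now compare with (C.3). ∎

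## Appendix D. Proofs for Section 5

*Proof of Lemma 5.2.*

*Step 1: weak correlations.* Let $P_0$ be uniform on $[-\sqrt3,\sqrt3]^m$. Fix an integer $d\ge1$ and put $a^2=2b_0/(nd)$. Take independent fair signs $\varepsilon_{qj}$ and independent uniform indices $\pi_{qj}\in\{1,\dots,m\}$. Define a strictly lower triangular matrix $A$ by
$$A_{qp}=a\sum_{j=1}^d\varepsilon_{qj}1\{\pi_{qj}=p\},\qquad p<q .$$
Write $\xi_q=(Ay)_q$. Since $|y_q\xi_q|\le3ad\to0$, the function
$$c_A(y)=\prod_{q=1}^m(1+y_q\xi_q)$$
is positive for large $n$. Integrating from the last coordinate to the first shows that it is the $P_0$-density of a law $P_A$, and that
$$\int c_A^2\,dP_0\le(1+3a^2d^2)^m\le e^{6b_0dm/n}.\tag{D.1}$$

Given its predecessors, $y_q$ has density $1+y_q\xi_q$, mean $\xi_q$ and second moment $1$. As $c_A$ is even, $\mathbb E\xi_q=0$, so the margins are uniform. Let $\Sigma=(\rho_{pq})$ be the covariance matrix. For $p<q$, the pair $(y_p,y_q)$ has density $1+y_q\mathbb E[\xi_q\mid y_p]$. By induction on $q$, the conditional mean is linear in $y_p$, so this density is $1+\rho_{pq}y_py_q$. This is a Farlie–Gumbel–Morgenstern law, with Kendall's tau $2\rho_{pq}/3$. Hence $\Theta(P_A)=\frac23(\Sigma-I_m)$.

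The coordinates of $(I_m-A)y$ are uncorrelated. Therefore
$$\Sigma=(I_m-A)^{-1}(I_m-D)(I_m-A)^{-T},\qquad D=\operatorname{diag}(\mathbb E\xi_q^2),\qquad\|D\|=O(1/n).$$
With probability tending to one, no index occurs more than $\log n$ times among the $\pi_{qj}$. Bounding row and column sums then gives $\|A\|\le a\sqrt{d\log n}$. The squared row norms of $A$ are independent, are at most $a^2d^2$, and have means $a^2d(q-1)/m$. So $\|A\|_F^2=(1+o_p(1))b_0m/n$. Finally,
$$\|\Sigma-I_m-A-A^T\|_F\le C(\|A\|\|A\|_F+\|D\|_F)=o_p(\sqrt{m/n}).$$
It follows that $\Delta(P_A)\to b_0$ in probability, and that $\|\Theta(P_A)\|\le n^{-2/5}$ with probability tending to one.

*Step 2: the likelihood ratio.* Let $(Y_{ip})$ be the data matrix under $P_0$, and let $\mathcal F_q$ be generated by its first $q$ columns. Write $\mathbb E^*$ for averaging over the prior. The rows of $A$ are independent, so the mixture likelihood ratio is $L=\prod_qL_q$, where
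$$L_q=\mathbb E^*\prod_i(1+Y_{iq}\xi_{iq})=1+G_q+R_q,\qquad G_q=\frac{2b_0}{nm}\sum_{i<j}\sum_{p<q}Y_{ip}Y_{jp}Y_{iq}Y_{jq}.$$
Here $\xi_{iq}$ is $\xi_q$ evaluated at observation $i$. Terms involving an odd number of observations vanish, and $R_q$ collects those involving at least four. Both $G_q$ and $R_q$ are martingale differences.

Let $\Xi=\sum_i\xi_{iq}\xi'_{iq}$, where $\xi'$ uses an independent copy of row $q$ of $A$. For each $k$,
$$\mathbb E^*\Xi^k=\sum_{i_1,\dots,i_k}\big(\mathbb E^*\xi_{i_1q}\cdots\xi_{i_kq}\big)^2 .$$
Keeping only distinct indices gives
$$\mathbb E[R_q^2\mid\mathcal F_{q-1}]\le\mathbb E^*[\cosh\Xi-1-\Xi^2/2].$$
Always $|\Xi|\le6b_0d$. Outside an event of probability at most $m^2e^{-n^{1/3}/C}$, all inner products of distinct columns are at most $n^{2/3}$ in absolute value. In that case
$$|\Xi|\le6b_0J/d+2b_0dn^{-1/3},\qquad J=\#\{(j,l):\pi_{qj}=\pi'_{ql}\}.$$
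We have $\mathbb P(J=1)\le d^2/m$ and $\mathbb P(J\ge2)\le d^4/m^2$. For fixed $d$, the cases $J=0$ and $J\ge2$ contribute $O(n^{-4/3}+m^{-2})$ to $\mathbb ER_q^2$. The case $J=1$ contributes at most $C(b_0)/(d^2m)$ for large $n$. Thus $\limsup\sum_q\mathbb ER_q^2\le C(b_0)/d^2$.

Now let $d=d_n\to\infty$ so slowly that the conclusions of Step 1 persist and $\sum_q\mathbb ER_q^2\to0$. Given $\kappa_n\to\infty$, we may also keep (D.1) below $e^{\kappa_n}$.

The variables $G_q$ do not depend on $d$. The sum $\sum_q\mathbb E[G_q^2\mid\mathcal F_{q-1}]$ equals $2b_0^2(1-1/n)$ times the U-statistic with kernel $m^{-2}\sum_q(\sum_{p<q}Y_{1p}Y_{2p})^2$. This kernel has mean tending to $1/2$ and bounded second moment, so the sum tends to $b_0^2$ in probability.

A multilinear polynomial $G$ of degree four in independent centred uniform variables satisfies $\mathbb EG^4\le9^4(\mathbb EG^2)^2$ (O'Donnell, 2014, Corollary 9.6). Hence $\sum_q\mathbb EG_q^4=O(1/m)$. The martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1) gives $\sum_qG_q\Rightarrow N(0,b_0^2)$. The same bounds give $\sum_qG_q^2\to b_0^2$ and $\max_q|G_q|\to0$ in probability. Expanding the logarithm,
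$$\log L\Rightarrow N(-b_0^2/2,\ b_0^2).$$
By the Neyman–Pearson lemma, every level-$\alpha$ test has average type II error at least $\Phi(z-b_0)-o(1)$. This proves the case $t=0$.

*Step 3: clusters.* Let $t,\gamma>0$ and $N=\lceil nm/(2t)\rceil$. We use the birthday construction familiar from distribution testing. Given $A$, draw centres $Z_1,\dots,Z_N$ independently from $P_A$. Let $P'$ be the law of a uniformly chosen centre plus independent $N(0,\sigma^2I_m)$ noise.

Let $\hat\Theta$ be the sample Kendall matrix of the centres, with zero diagonal. As $\sigma\to0$, $\Theta(P')\to(1-1/N)\hat\Theta$ almost surely, and $P_A*N(0,\sigma^2I_m)\to P_A$ in total variation. Since $A$ takes finitely many values, we can choose $\sigma=\sigma_n>0$ so that the second distance is $o(1/n)$ for all $A$, and the first is $o_p(1/n)$ in Frobenius norm.

The $n$ observations use distinct centres with probability $e^{-n^2/(2N)}+o(1)\to e^{-t/\gamma}$. Given this event, their prior-averaged law is within $o(1)$ of the mixture in Step 2. This proves the bound on the type II error.

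It remains to analyse $\hat\Theta$. Condition on an $A$ satisfying the conclusions of Step 1, and write $\Theta,H$ for the quantities under $P_A$. The Hoeffding decomposition is
$$\hat\Theta=\Theta+2B+B',\qquad B=\frac1N\sum_j\tilde H_j,\qquad\tilde H_j=H(Z_j)-I_m-\Theta,$$
where $\mathbb E\|B'\|_F^2\le Cm^2/N^2=O(n^{-2})$.

We have $\|\tilde H_j\|\le m$ and $\mathbb E\tilde H_j^2\preceq m(I_m+\Theta)\preceq2mI_m$. The matrix Bernstein inequality (Tropp, 2015, Theorem 6.1.1) gives
$$\mathbb E\|B\|\le C\big\{\sqrt{m\log(2m)/N}+m\log(2m)/N\big\}=o(n^{-2/5}).$$
Hence $\|\Theta(P')\|\le2n^{-2/5}$ with probability tending to one.

For the Frobenius norm, first $\mathbb E\langle\Theta,B\rangle^2\le m^2\|\Theta\|^2/N\to0$. Next, $H_{pq}(y)=y_py_q/3+O(|\rho_{pq}|)$ for $p\ne q$, so its variance is $1/9+o(1)$, uniformly in $p,q$. Thus $N^{-2}\sum_j\|\tilde H_j\|_F^2$ has mean $(1+o(1))m^2/(9N)$ and variance $O(m^4/N^3)\to0$. The remaining part of $\|B\|_F^2$ is centred. Since $0\le\langle H(Z_1),H(Z_2)\rangle\le m^2$, its variance is at most
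$$2N^{-2}\,\mathbb E\langle H(Z_1),H(Z_2)\rangle^2\le2N^{-2}m^2\|I_m+\Theta\|_F^2\to0 .$$
Altogether,
$$\Delta(P')=b_0+\frac{9n}{8m}\cdot\frac{4m^2}{9N}+o_p(1)=b_0+t+o_p(1).\qquad∎$$

*Proof of Theorem 5.4.* Both lower bounds follow from Theorem 5.1, because $\Delta\ge\Delta_{k_n}$.

Assume (5.1). Take a sequence in $\mathcal A_n$ along which the type II error of $\phi_{(-\infty,z]}$ tends to $\beta>0$, and apply Proposition 4.4. If $\mu\ge b$, then (4.1) gives $\beta\le\Phi(z-b)$. So let $\mu<b$. Put $x=\mu+t$ and $c(y)=\gamma+\sqrt{32\gamma y}$, so that $t\le\omega c(x)$. We claim that
$$b-\mu_+\le(\lambda+\omega)\,c(b).\tag{D.2}$$
If $x\le b$, Lemma 2.1(1) gives $b-x\le\lambda\sqrt{18\gamma b}\le\lambda c(b)$, while $x-\mu=t\le\omega c(b)$. Adding these proves (D.2). If $x>b$, then (D.2) follows from
$$\frac xb(b-\mu_+)\le x-\mu_+\le t\le\omega c(x)\le\frac xb\,\omega c(b).$$

If $\mu\ge0$, then (D.2) and (5.1) give $\lambda+\omega\ge(b-\mu)/M(z-b)$. By log-concavity, $\Phi(z-\mu)\le\Phi(z-b)e^{(b-\mu)/M(z-b)}$. If $\mu<0$, they give $\lambda+\omega\ge|\log\Phi(z-b)|$. In both cases (4.1) yields $\beta\le\Phi(z-b)$. ∎

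*Proof of Theorem 5.5.* Lemma 5.2 with $t=0$ gives the lower bound. For the upper bound, Theorem 5.4 covers $\gamma=0$, so let $\gamma>0$.

Put $\delta_n^2=8(\kappa_n+\sqrt m)/m\to0$. On the copula scale, the density of four observations has $L^2$ norm at most $e^{2\kappa_n}$. The inequalities of Cauchy–Schwarz and Hoeffding give
$$\mathbb P_P(|\Omega_1|>\delta_nm)\le e^{2\kappa_n}\big(2e^{-\delta_n^2m/2}\big)^{1/2}\le e^{-\sqrt m}.\tag{D.3}$$

Take a sequence in $\mathcal A_n$ with limiting type II error $\beta>0$, and let $Q'$ be as in Proposition 4.4(2). By (D.3) and Lemma 2.1(3), $\Delta(Q')\ge b-o(1)$. Let $u=r1\{g\le9\delta_n^2m/8\}$. Then $\|u_2\|_\infty/n\to0$, and $n\mathbb E_{Q'}(r-u)\to0$ by (D.3). Proposition 4.4(2) therefore gives $b\le\mu+16\eta\omega$ for every $\eta>0$. Thus $\mu\ge b$, and (4.1) finishes the proof. ∎

*Proof of Theorem 5.6.* Since only the copula matters, assume that $X_1$ is an affine image of a spherical vector. The difference of two independent spherical vectors is spherical. Here it is almost surely nonzero, so its direction is uniform. Hence $s=s(X_1,X_2)$ has the law of the sign vector of a centred Gaussian with some correlation matrix $(\rho_{pq})$, and $\theta^{(pq)}=\frac2\pi\arcsin\rho_{pq}$.

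We claim that, for four distinct coordinates labelled $1,\dots,4$,
$$|\mathbb E\,s_1s_2s_3s_4|\le|\theta^{(12)}|+|\theta^{(13)}|+|\theta^{(14)}|.\tag{D.4}$$
By continuity, we may assume that their correlation matrix is nonsingular. The derivative of a Gaussian density in $\rho_{1j}$ equals its mixed derivative in $x_1$ and $x_j$ (Plackett, 1954). Integration by parts gives
$$\Big|\frac{\partial}{\partial\rho_{1j}}\mathbb E\,s_1s_2s_3s_4\Big|\le\frac2{\pi\sqrt{1-\rho_{1j}^2}}.$$
Scale $\rho_{12},\rho_{13},\rho_{14}$ by a common factor running from $0$ to $1$. The matrix stays positive definite, and the expectation starts at zero. Integrating along this path proves (D.4).

Let $\Gamma$ be the second moment matrix of $(s_ps_q)_{p<q}$, and let $y=\sum_{p<q}(\theta^{(pq)})^2$. The diagonal entries of $\Gamma$ are $1$, entries for pairs sharing one index are Kendall correlations, and the remaining entries obey (D.4). Therefore $\|\Gamma\|_F^2\le Cm^2(1+y)$.

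The kernel $(\Omega_1^2-m)/2$ of $T_\tau$ has second moment $\|\Gamma\|_F^2$. Its conditional expectation given one observation has second moment at most $y\|\Gamma\|_F$. By (A.1),
$$\operatorname{Var}T_\tau\le C\Big\{\frac mn\,y\sqrt{1+y}+\frac{m^2}{n^2}(1+y)\Big\}.$$
Since $y=4m\Delta/(9n)$ and $m/n$ is bounded, $\operatorname{Var}T_\tau/y^2\le C\Delta^{-1/2}$ for $\Delta\ge1$. If also $\Delta\ge2z$, then $9nT_\tau/(4m)\le z$ implies $T_\tau\le y/2$. Chebyshev's inequality completes the proof. ∎

## References

Butucea, C. and Zgheib, R. (2016). Sharp minimax tests for large covariance matrices and adaptation. *Electron. J. Stat.* 10.

Cai, T. T. and Ma, Z. (2013). Optimal hypothesis testing for high dimensional covariance matrices. *Bernoulli* 19.

Canonne, C. L., Chen, X., Kamath, G., Levi, A. and Waingarten, E. (2021). Random restrictions of high-dimensional distributions and uniformity testing with subcube conditioning. *Proc. SODA*.

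Chakraborty, N. and Das, S. (2026). Berry–Esseen bounds and bootstrap approximations for the Hilbert-space norm of U-statistics. arXiv:2608.25463.

Drton, M., Han, F. and Shi, H. (2020). High-dimensional consistent independence testing with maxima of rank correlations. *Ann. Statist.* 48.

Fan, J., Liao, Y. and Yao, J. (2015). Power enhancement in high-dimensional cross-sectional tests. *Econometrica* 83.

Hall, P. (1984). Central limit theorem for integrated square error of multivariate nonparametric density estimators. *J. Multivariate Anal.* 14.

Hall, P. and Heyde, C. C. (1980). *Martingale Limit Theory and Its Application*. Academic Press.

Han, F., Chen, S. and Liu, H. (2017). Distribution-free tests of independence in high dimensions. *Biometrika* 104.

Hansen, P. R., Ploberger, W. and Tong, C. (2026). Local optimality and rigidity of Frobenius tests for dense high-dimensional covariance alternatives. arXiv:2609.27200.

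Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58.

Huang, K. H., Liu, X., Duncan, A. B. and Gandy, A. (2023). A high-dimensional convergence theorem for U-statistics with applications to kernel-based testing. *Proc. COLT*.

Janson, S. (1990). Poisson approximation for large deviations. *Random Structures Algorithms* 1.

Last, G. and Penrose, M. (2018). *Lectures on the Poisson Process*. Cambridge University Press.

Leung, D. and Drton, M. (2018). Testing independence in high dimensions with sums of rank correlations. *Ann. Statist.* 46, 280–307.

Leung, D. and Shao, Q.-M. (2019). Asymptotic power of Rao's score test for independence in high dimensions. *Bernoulli* 25.

O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.

O'Donnell, R. and Zhao, Y. (2018). On closeness to $k$-wise uniformity. *Proc. APPROX/RANDOM*.

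Plackett, R. L. (1954). A reduction formula for normal multivariate integrals. *Biometrika* 41.

Tropp, J. A. (2015). An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.* 8.

Yao, S., Zhang, X. and Shao, X. (2018). Testing mutual independence in high dimension via distance covariance. *J. R. Stat. Soc. Ser. B* 80.
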